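# Sharing cuts between integer assignments: near-optimal decomposition-based outer approximation for convex MINLP with blocks of fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Muts, Nowak and Hendrix proved that their decomposition-based outer approximation algorithm (DECOA) converges, but did not bound its effort. We consider feasible block-separable convex mixed-integer nonlinear programs with variables scaled to $[-1,1]$, blocks of dimension at most a fixed $d\ge2$, and at most $M$ integer assignments. We give a variant of DECOA that finds a point whose objective value is at most the optimum, which satisfies all linear and integrality constraints, and which lies within distance $\varepsilon$ of the convex set of each block. With $R\ge c_0(d)\log(1/\varepsilon)$ rounds of communication between master and blocks, it solves at most
$$\min\left\{\varepsilon^{-(d-1)/2},\ M+M^{1/(d-1)}(R\varepsilon)^{-(d-2)/2}\right\}$$
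projection sub-problems per block, up to a polylogarithmic factor in $1/\varepsilon$. The bound is independent of the number of blocks and of the coupling constraints. When these are unrestricted, we prove a matching worst-case lower bound for all methods, including randomized ones, that access the nonlinear constraints only through block sub-problems. The work spent on master problems is not counted.

**Keywords** Convex MINLP · Decomposition method · Outer approximation · Oracle complexity · DECOA

## 1 Introduction

Large mixed-integer nonlinear programs (MINLPs) often consist of many small nonlinear blocks joined by linear constraints. The algorithm DECOA of Muts, Nowak and Hendrix [15] exploits this structure in the convex case. It alternates between a mixed-integer linear (MIP) master problem and parallel projections onto the blocks. Theorem 1 of [15] states that the basic algorithm either stops at a global optimum or has a subsequence of iterates converging to one. It leaves open how many projections are needed, and how this number depends on the blocks and the integer variables. We answer this question for the best possible method of this kind, up to logarithmic factors, when the block dimension is fixed and at least logarithmically many rounds are allowed.

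### 1.1 Known results

#### 1.1.1 Convex MINLP methods

Classical outer approximation (OA) [8] solves one nonlinear program in all continuous variables for each integer assignment that it visits. Tamm and Kronqvist [19] recently weakened the constraint qualification needed for its finite convergence. The proof in [15] adapts the compactness argument for the extended supporting hyperplane algorithm [12]. Quantitative versions of such arguments are exponential in the total dimension, see [13].

Dudley [7] showed that $O(\varepsilon^{-(d-1)/2})$ halfspaces approximate a bounded convex set in $\mathbb R^d$ within distance $\varepsilon$. Ararat, Ulus and Umer [1] obtained the corresponding rate for a projection-based OA algorithm in vector optimization. Applying Dudley's construction to each block gives the best published bound we know that is uniform in the number of blocks and in the integer variables.

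Basu et al. [4] showed that, with one oracle for the whole problem, $n$ integer variables multiply continuous lower bounds by a factor of order $2^n$. Their setting has no block structure.

#### 1.1.2 Decomposition methods

Murray et al. [14] give conditions for finite convergence of a partially distributed OA method. For continuous decomposable problems of total dimension $n$, Dong et al. [6] use $O(n\log(n/\varepsilon))$ oracle calls, made one after another. Grigoriadis and Khachiyan [9] bound the number of coordination steps in price-directive decomposition for resource sharing. Lower bounds on rounds are known for high-dimensional convex minimization [16] and for distributed linear programming [3]. We know of no earlier result relating rounds, sub-problems per block and integer assignments.

### 1.2 The new approach

Let $M$ bound the number of integer assignments, let $R$ be the number of rounds, and put
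$$\Phi(\varepsilon,R,M):=\min\left\{\varepsilon^{-(d-1)/2},\ M+M^{1/(d-1)}(R\varepsilon)^{-(d-2)/2}\right\}.\tag{1}$$
For feasible, normalized problems with blocks of dimension at most $d$, we prove two theorems.

- If $R\ge c_0(d)\log(1/\varepsilon)$, a variant of DECOA finds an $\varepsilon$-solution with $O(\Phi\log^{d+2}(1/\varepsilon))$ projections per block (Theorem 1). No constraint qualification is needed, and $M$ only has to count the assignments that are competitive at a coarse tolerance.
- Every method based on block sub-problems needs $\Omega(\Phi)$ of them in some block, in the worst case over all numbers of blocks and linear constraints (Theorem 2).

The main point is the factor $M^{1/(d-1)}$. Treating the assignments separately would give the factor $M$ in its place. The saving comes from cuts that serve many assignments at once. Our algorithm works with a pool of master solutions, a possibility raised in the conclusions of [15]. It projects different points than the original DECOA, and we claim no upper bound for the unchanged algorithm.

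Several tools come from elsewhere. Combining primal and dual nets through the volume product is an idea of Arya, da Fonseca and Mount [2]. Our potential function is the polar volume underlying the universal barrier [17], which is also used in [6]. The lower bound uses pointer chasing (compare [3]), polynomial designs [18] and secret sharing by random linear codes [5].

### 1.3 Outline of the paper

Section 2 defines the problem and the cost model. Section 3 describes the algorithm, and Sect. 4 analyses it. Section 5 proves the lower bound, and Sect. 6 concludes.

## 2 Block-separable MINLP

As in [15], we consider
$$v^*=\min\{c^Tx:\ x\in P\cap Y,\ x_k\in C_k,\ k\in K\},\qquad C_k:=G_k\cap P_k.\tag{2}$$
The polytope $P$ contains the global linear constraints, and $Y$ expresses integrality. The polytope $P_k$ contains the bounds and local linear constraints of block $k$. The set $G_k$ is defined by convex constraint functions. An *assignment* is a vector of values for the integer variables.

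We assume that (2) is feasible and that every block has at most $d$ variables, where $d\ge2$ is fixed. Smaller blocks are padded with variables fixed at zero. We shift and scale so that $P_k\subseteq[-1,1]^d$. This changes the lattice in $Y$, which plays no role in our upper bound.

Throughout, $0<\varepsilon\le1/4$ and $L:=\ln(1/\varepsilon)$. Constants in $O$, $\Omega$ and $\Theta$ depend only on $d$. We write $|\cdot|$ for the Euclidean norm, $B$ for its closed unit ball, and $D^\circ=\{v:v^Tz\le1\ \forall z\in D\}$ for the polar of $D$.

An *$\varepsilon$-solution* is a point $x\in P\cap Y$ with
$$c^Tx\le v^*,\qquad x_k\in P_k,\qquad \operatorname{dist}(x_k,C_k)\le\varepsilon\quad(k\in K).$$
By closedness, every accumulation point of $\varepsilon$-solutions for $\varepsilon\to0$ is a global optimum.

Let $\mathcal P(d,M)$ be the class of problems (2) whose $M^{-2/(d-1)}$-solutions use at most $M$ different assignments. It grows with $M$ and contains every problem in which $P\cap Y$ has at most $M$ assignments.

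A *sub-problem* of block $k$ is one of two operations:

- minimizing a lower semicontinuous convex function $F:\mathbb R^d\to\mathbb R\cup\{\infty\}$ over $C_k$, where any minimizer may be returned;
- evaluating the constraint functions of the block and their (sub)gradients at a point.

An *$(R,N)$-method* knows $c,P,Y$ and all $P_k$, and learns about $G_k$ only through sub-problems. It runs for at most $R$ rounds and solves at most $N$ sub-problems per block in total. In one round, each block solves a sequence of sub-problems. Each choice may depend on all answers from earlier rounds and on the block's own answers in this round. Computation on known data, including the solution of master problems, is free.

Basic DECOA, cut off after $R$ iterations, is such a method, with or without line search. The nonlinear programs over all blocks in Algorithm 3 of [15] lie outside this model.

## 3 DECOA with shared cuts

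In Sects. 3.1–3.3 we consider one block and omit its index. The block stores a polytope $Q\supseteq C$, initially $P_k$. Whenever a point $x\notin C$ is projected to $y\in C$, we add the cut
$$(x-y)^T(z-y)\le0$$
to $Q$. Cuts are never removed, and projections are the only sub-problems used.

### 3.1 Basic procedures

The procedure InitialCuts$(\sigma)$, for $0<\sigma\le1$, projects the $O(\sigma^{-(d-1)/2})$ points of a $\sqrt{\sigma/2}$-net of the sphere of radius $4\sqrt d$ around the origin.

The procedure Certify$(F,\eta)$ takes a convex $\sqrt d$-Lipschitz function $F$ and $0<\eta\le1$. Let $\beta$ be the least value of $F$ at the projections computed so far in this call, initially $\infty$, and let
$$U:=\{z\in Q:F(z)<\beta-\eta\}+\eta'B,\qquad\eta':=\eta/(2\sqrt d).$$
Start with a ball of radius $2\sqrt d$ containing $U$. While $U\ne\emptyset$, project the centre of the current ellipsoid, update $Q$ and $\beta$, and perform a central-cut ellipsoid step that retains $U$. Lemma 2 shows that this step is possible.

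### 3.2 Shared cuts

The procedure SharedCuts has parameters $\mu\in\mathbb N$ and $0<\delta\le1/2$. It receives at most $\mu$ points of $C$, called *anchors*, one at a time, and remembers its earlier work. Put
$$m:=d-1,\qquad\eta:=\delta/7,\qquad\nu:=\mu+\mu^{1/m}\delta^{-(m-1)/2}.$$

We need two standard facts in a fixed dimension $n\ge1$. Both use John's theorem: a convex body $S$ satisfies $z+E\subseteq S\subseteq z+nE$ for some point $z$ and some centred ellipsoid $E$, see [10].

**(F1)** For a cube $Z$ and $\omega>0$, some set of $O(u\log 2u)$ points, where $u=1+\operatorname{vol}(Z)/\omega$, meets every convex body in $Z$ of volume at least $\omega$. We call it an *$\omega$-hitting set*. This is the $\varepsilon$-net theorem [11] applied to ellipsoids.

**(F2)** If $0\in\operatorname{int}S$, then $\operatorname{vol}(S)\operatorname{vol}(S^\circ)\ge\kappa_n$ for a constant $\kappa_n>0$. Indeed, $S\subseteq2nE$, so $S^\circ\supseteq E^\circ/(2n)$.

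The following steps are carried out for each of the $2d$ choices of a signed coordinate as the vertical one. Write points as $(x,t)\in\mathbb R^m\times\mathbb R$ and define
$$f(x):=\min_{(z,s)\in C}\big(s+\|x-z\|_1\big),\qquad f_Q(x):=\min_{(z,s)\in Q}\big(s+\|x-z\|_1\big).$$
Both functions are convex and 1-Lipschitz for $\|\cdot\|_1$, and $f_Q\le f$.

Let $X=[-2,2]^m$. A *level* is a power of two $h\in[\eta/(8m),1]$. A *wall* of level $h$ is a nonempty set $\{x\in X:x_i=lh\}$ with $l\in\mathbb Z$. We use two kinds of tests.

- A *point test* at $x$ calls Certify with tolerance $\eta$ and $F(z,s)=s+\|x-z\|_1$.
- A *slope test* for a wall $W$ and a vector $v$ parallel to $W$ calls Certify with tolerance $\eta$ and $F(z,s)=s+\min_{x\in W}(\|x-z\|_1-v^Tx)$.

When an anchor $(x_a,t_a)$ arrives, we make a point test at $x_a$. For every level $h$, let $g$ be a point of $h\mathbb Z^m$ nearest to $x_a$. The anchor *activates* the walls of level $h$ that meet the cube $g+[-9h,9h]^m$. It also activates their intersections with this cube, called *patches*. Put
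$$\omega_h:=h^{m-1}\min\{\mu,h^{-m}\}/\nu .$$
Work is done only at the first activation at a given level.

- For a patch, make point tests on an $\omega_h$-hitting set of an $(m-1)$-cube of side $18h$ containing it.
- For a wall, make slope tests on a hitting set of $[-3m,3m]^{m-1}$ with threshold $\kappa_{m-1}(\eta/4)^{m-1}/\omega_h$.

If $d=2$, walls are points, and we simply make a point test at each activated wall.

### 3.3 Local cuts

Put $\gamma:=2^{-d-2}$ and fix $\zeta\in(0,1/9]$ with $(1-3\zeta)^{-d-1}\le1+\gamma$.

The procedure LocalCuts$(a,r,\rho)$ takes $a\in[-1,1]^d$ and $0<\rho\le r\le1$ with $\operatorname{dist}(a,C)\le r-\rho$. The set $D:=C+rB-a$ then satisfies
$$\rho B\subseteq D\subseteq3\sqrt d\,B.\tag{3}$$
The procedure first computes a centred ellipsoid $E$ with $E/(2d)\subseteq D\cap(-D)\subseteq E$, as described in Lemma 4. It covers $\zeta^{-1}E$ by $O(1)$ translates $Z$ of $E/(8d)$. For each $Z$ it calls Certify with $F(y)=\operatorname{dist}(y-a,Z)$ and tolerance $\rho/2$. It returns $E$.

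### 3.4 Master problems and the full algorithm

The *MIP-OA master problem* is (2) with $Q_k$ in place of $C_k$. Fixing an assignment $j$ gives the *LP-OA master problem* of $j$. For a sufficiently large constant $c_1=c_1(d)$, set
$$T=R-1,\quad\theta=\frac{\ln(4\sqrt d/\varepsilon)}{T},\quad J=\lceil c_1L\rceil,\quad\rho=\frac{\varepsilon}{2J},\quad\delta=\min\Big\{\frac12,\frac{\zeta\rho}{4\theta}\Big\},\quad\mu=MJ.$$
We assume $R\ge c_0L$, with $c_0=c_0(d)$ so large that $\theta\le\zeta/4$.

Each assignment $j$ in the pool has a running average $w^j$. For each pair $(j,k)$, time is divided into *epochs*, and cuts are generated only when an epoch opens. All assignments use the same $Q_k$ and the same instance of SharedCuts in block $k$.

**Algorithm 1** DECOA with shared cuts

1. If $\Phi=\varepsilon^{-(d-1)/2}$, run InitialCuts$(\varepsilon)$ in every block and return a solution of the MIP-OA master problem.
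2. Run InitialCuts$(M^{-2/(d-1)})$ in every block. Let the pool consist of the $M$ assignments with the smallest finite LP-OA values, or of all such assignments if there are fewer.
3. For all $(j,k)$, let $w^j_k$ be a known point of $C_k$ and set $r^j_k=0$. No epoch is open.
4. For $t=1,\dots,T$:
   - (a) For each $(j,k)$ without an open epoch, open one. Set $a_k^j\leftarrow w_k^j$ and $r^j_k\leftarrow r^j_k+\rho$. Pass the projection of $a^j_k$ to SharedCuts, and set $E^j_k\leftarrow$ LocalCuts$(a_k^j,r_k^j,\rho)$.
   - (b) For each $j$ in the pool, solve its LP-OA master problem. If it is infeasible, delete $j$. Otherwise call the solution $x^{j,t}$ and set $w^j\leftarrow(1-\theta)w^j+\theta x^{j,t}$.
   - (c) Close the epoch of $(j,k)$ if $w^j_k-a^j_k\notin E^j_k$, or if it has lasted $\lfloor\zeta/\theta\rfloor$ steps.
5. For each remaining $j$, let $\bar x^j$ be the average of the $x^{j,t}$ with weights proportional to $(1-\theta)^{T-t}$. Return the $\bar x^j$ of least objective value.

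## 4 Proof of convergence

The first lemma is Dudley's construction [7]. We include its short proof.

**Lemma 1** *After InitialCuts$(\sigma)$ we have $Q\subseteq C+\sigma B$.*

*Proof* Let $y\in Q\setminus C$, and write $y=p+tn$, where $p$ is the projection of $y$ and $|n|=1$. The ray from $p$ in direction $n$ meets the sphere at a point $g$, which also projects to $p$. Take a net point $g'$ with $|g-g'|\le\kappa:=\sqrt{\sigma/2}$. Let $p'$ be its projection and $n'$ the unit normal of its cut.

The projection and its residual are nonexpansive, and $|g-p|\ge3\sqrt d$. Hence $|p-p'|\le\kappa$ and $|n-n'|\le\kappa$. Since $y$ satisfies the cut and $n^T(p'-p)\le0$,
$$t/2\le t\,n^Tn'\le n'^T(p'-p)\le(n'-n)^T(p'-p)\le\sigma/2.\qquad\square$$

**Lemma 2** *Certify$(F,\eta)$ stops after $O(\log(2/\eta))$ projections. From then on, $\min_QF\ge\min_CF-\eta$.*

*Proof* The set $U$ is convex and never grows. Let $x$ be the current centre and $y$ its projection. If $|x-y|>\eta'$, the new cut excludes $x+\eta'B$. Otherwise every $z\in x+\eta'B$ satisfies $F(z)\ge F(y)-\eta\ge\beta-\eta$.

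In both cases $x\notin U$ after the update, so a halfspace with $x$ on its boundary contains $U$. The ellipsoid step reduces the volume by a constant factor [10]. A nonempty $U$ contains a ball of radius $\eta'$, which bounds the number of steps. When $U$ is empty, $\min_QF\ge\beta-\eta\ge\min_CF-\eta$. Further cuts preserve this inequality. $\square$

The next lemma is the source of the factor $M^{1/(d-1)}$.

**Lemma 3** *SharedCuts uses $O(\nu\log^3(2\mu/\delta))$ projections in total. Once an anchor $a$ has been processed,*
$$\operatorname{dist}\Big(\frac{a+y}2,\,C\Big)\le\delta\qquad\text{for all }y\in Q.\tag{4}$$

*Proof* **Counting.** An anchor activates $O(1)$ walls and patches per level. At level $h$, all anchors together therefore activate $O(\min\{\mu,h^{-m}\})$ patches and $O(\min\{\mu,1/h\})$ walls. For $d=2$ this gives $O(\mu)$ tests per level.

Let $d\ge3$. By (F1) and $\nu\ge\mu$, the patches of one level need $O(\nu\log2\nu)$ tests. Since $\min\{\mu,h^{-m}\}\le\mu^{2/m}h^{-(m-2)}$,
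$$\omega_h\,\delta^{-(m-1)}\le h\,\mu^{2/m}\delta^{-(m-1)}/\nu\le h\nu .$$
Each wall thus needs $O((1+h\nu)\log2\nu)$ tests, and all walls of the level need $O(\nu\log2\nu)$. There are $O(\log(2/\delta))$ levels, and each test costs $O(\log(2/\delta))$ projections. This proves the count.

**Reduction to one point.** Fix a vertical direction. By Lemma 2, point tests and slope tests guarantee, respectively,
$$f_Q(x)\ge f(x)-\eta,\qquad\min_{x\in W}\big(f_Q(x)-v^Tx\big)\ge\min_{x\in W}\big(f(x)-v^Tx\big)-\eta.\tag{5}$$
Let $a=(x_a,t_a)$ and $y=(x_y,t_y)\in Q$. We claim that some point $(x_0,t_0)$ on the segment from $(a+y)/2$ to $y$ satisfies
$$f(x_0)\le f_Q(x_0)+7\eta.\tag{6}$$

This implies (4), as follows. The point $(x_0,t_0)$ lies in $Q$, so $f_Q(x_0)\le t_0$. The convex function $f(x)-t$ is therefore at most $\delta$ there, and it is at most $0$ at $a$. Hence it is at most $\delta$ at $(a+y)/2$. By the definition of $f$,
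$$u^T(a+y)/2\le\max_{z\in C}u^Tz+\delta$$
for all $u=(v,-1)$ with $\|v\|_\infty\le1$. The $2d$ vertical directions cover all $u$ with $\|u\|_\infty=1$. These vectors have $|u|\ge1$, and (4) follows.

Put $\Delta=\|x_y-x_a\|_\infty\le2$. If $\Delta\le\eta/(2m)$, the point test at $x_a$ and the Lipschitz bounds give (6) for $x_0=x_y$. Otherwise choose the level $h_0\in(\Delta/4,\Delta/2]$. Some coordinate changes by at least $h_0$ on the second half of the segment. We can therefore choose $x_0$ on a wall of level $h_0$, with $\|x_0-x_a\|_\infty\le4h_0$. If $d=2$, this point has been tested and (6) holds. From now on let $d\ge3$.

**Choice of a wall.** Take $v_0\in\partial f(x_0)$, so that $\|v_0\|_\infty\le1$. Subtract the affine function $f(x_0)+v_0^T(x-x_0)$ from $f$ and $f_Q$, and call the results $\psi$ and $\psi_Q$. Then $\psi\ge0$ and $\psi_Q\le\psi$, and (6) reads $\psi_Q(x_0)\ge-7\eta$. Let
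$$S=\{x\in X:\psi(x)\le\eta\},\qquad\ell=\max_{x\in S}\|x-x_0\|_\infty\le3 .$$

If $\ell\le4h_0$, put $h=h_0$ and $x_1=x_0$. Otherwise take the level $h\in(\ell/4,\ell/2]$. The first half of the segment from $x_0$ to a farthest point of $S$ then meets a wall of level $h$, at a point which we call $x_1$.

In both cases $x_1$ lies on a wall $W$ of level $h\ge h_0$, we have $\ell\le4h$, and $2x_1-x_0\in S$. Consequently $\psi(x_1)\le\eta/2$ and $\|x_1\|_\infty\le3/2$. All of $S$ is within $\ell_\infty$-distance $8h$ of $x_a$. Hence $W$ has been activated, and $S\cap W$ lies in an activated patch.

**One of the two tests applies.** Regard $S_1=(S\cap W)-x_1$ as a convex body in $\mathbb R^{m-1}$. Since $\psi$ is 2-Lipschitz for $\|\cdot\|_1$, it contains the centred ball of radius $\eta/(4m)$. Let $v_0'$ be the component of $v_0$ parallel to $W$. Then
$$x_1+\tfrac12S_1\subseteq S\cap W,\qquad v_0'+\tfrac\eta2S_1^\circ\subseteq[-3m,3m]^{m-1}.$$
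By (F2), the volumes of the two sets on the left have product at least $\kappa_{m-1}(\eta/4)^{m-1}$. So the first contains a tested point, or the second contains a tested slope.

Suppose that $x_1+z/2$ was tested, where $z\in S_1$. By convexity and (5),
$$\psi_Q(x_1)\ge2\psi_Q(x_1+z/2)-\psi_Q(x_1+z)\ge-3\eta .$$

Suppose instead that $v_0'+w$ was tested, where $w\in\frac\eta2S_1^\circ$. We show that
$$\psi(x)-w^T(x-x_1)\ge-\eta/2\qquad(x\in W).$$
This is immediate for $x\in S$. Otherwise write $x-x_1=s(x'-x_1)$ with $s>1$ and $\psi(x')=\eta$. Convexity and $0\le\psi(x_1)\le\eta/2$ give $\psi(x)\ge s\eta/2\ge w^T(x-x_1)$. Now (5) yields $\psi_Q(x_1)\ge-3\eta/2$.

In either case $\psi_Q(x_0)\ge2\psi_Q(x_1)-\psi_Q(2x_1-x_0)\ge-7\eta$. $\square$

**Lemma 4** *LocalCuts$(a,r,\rho)$ can be carried out with $O(\log(2/\rho))$ projections. Afterwards*
$$(Q+rB-a)\cap\zeta^{-1}E\subseteq2D.\tag{7}$$

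*Proof* We find $E$ by the usual ellipsoidal rounding [10]. Start with $E=3\sqrt dB$. By projections, test whether the $2d$ endpoints of the axes of $E/(2\sqrt d)$ lie in $D$. If all do, their convex hull contains $E/(2d)$, and we stop.

Otherwise we obtain a separating hyperplane. In coordinates in which $E=B$, it confines $D\cap(-D)$ to a slab $|z_1|\le1/(2\sqrt d)$. Replace $E$ by
$$\{z:4z_1^2+(1-1/d)(z_2^2+\dots+z_d^2)\le1\}.$$
This ellipsoid contains the part of $B$ in the slab, and its volume is at most $\sqrt e/2<1$ times the previous one. By (3), there are $O(\log(2/\rho))$ such steps. Lemma 2 gives the same bound for the calls to Certify.

Let $z$ belong to the left side of (7), and let $Z$ be a covering set containing $z$. For its function $F$ we have $\min_QF\le r$, hence $\min_CF\le r+\rho/2$. Thus $Z$ meets $D+\frac\rho2B\subseteq\frac32D$. It follows that $z\in\frac32D+E/(4d)\subseteq2D$. $\square$

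**Lemma 5** *If $c_1$ is large enough, every pair $(j,k)$ opens fewer than $J$ epochs, and $\operatorname{dist}(w_k^j,C_k)\le\varepsilon/2$ throughout.*

*Proof* We omit $j$ and $k$ and consider the first $J$ epochs, in which $r\le\varepsilon/2$. Assume that $\operatorname{dist}(a,C)\le r-\rho$ when an epoch opens. This holds for the first one. Let $Q$ be the polytope after step 4(a), and let $\bar a$ be the projection of $a$. By (3) and (4), every $y\in Q$ satisfies
$$y-a\in2(C-a)+(a-\bar a)+2\delta B\subseteq(2+2\delta/\rho)D .$$
By the choice of parameters, $\theta(y-a)\in\zeta D$.

After $s\le\zeta/\theta$ steps of the epoch, the vector $z=w-a$ lies in $(1-(1-\theta)^s)(Q-a)$. The convex set $Q+rB-a$ contains $0$, so $z\in\zeta(Q+rB-a)$. Before each step we also have $z\in E$, and (7) gives $z\in2\zeta D$. The step replaces $z$ by $(1-\theta)z+\theta(y-a)$ for some $y\in Q$. Hence
$$z\in3\zeta D\subseteq D\tag{8}$$
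after every step. In particular $\operatorname{dist}(w,C)\le r$, which proves the assumption for the next epoch.

To count epochs, use the potential $V=\operatorname{vol}(D^\circ)$. If an epoch closes with displacement $z$, the next set $D'$ contains $D-z$. The map $v\mapsto v/(1-v^Tz)$ sends $D^\circ$ onto $(D-z)^\circ$. Changing variables gives
$$V'\le\int_{D^\circ}(1-v^Tz)^{-d-1}\,dv .$$
By (8), the integrand is at most $1+\gamma$, so $V'\le(1+\gamma)V$.

Suppose that $z\notin E$. Then $-z\notin D$, so $v_0^Tz<-1$ for some $v_0\in D^\circ$. The subset $(v_0+D^\circ)/2$ of $D^\circ$ has volume $2^{-d}V$. On it, $v^Tz\le-1/3$, and the integrand is at most $1/2$. Therefore
$$V'\le\big((1-2^{-d})(1+\gamma)+2^{-d-1}\big)V\le(1-\gamma)V.$$

At most $2T\theta/\zeta=O(L)$ epochs close with $z\in E$. By (3), $\ln V$ stays in an interval of length $d\ln(3\sqrt d/\rho)$. If the $J$-th epoch were opened, we would get $J=O(L+\log J)$ with a constant independent of $c_1$. This is false for large $c_1$. $\square$

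**Theorem 1** *Let $d\ge2$, $0<\varepsilon\le1/4$, $M\ge1$ and $R\ge c_0(d)\ln(1/\varepsilon)$. For every problem in $\mathcal P(d,M)$, Algorithm 1 returns an $\varepsilon$-solution after at most $R$ rounds. It solves*
$$O\big(\Phi(\varepsilon,R,M)\log^{d+2}(1/\varepsilon)\big)$$
*projection sub-problems per block, where the constant depends only on $d$.*

*Proof* If the algorithm stops in step 1, the claim follows from Lemma 1. Otherwise $M\le\varepsilon^{-(d-1)/2}$.

By Lemma 1, every assignment whose LP-OA value in step 2 is at most $v^*$ has an $M^{-2/(d-1)}$-solution. There are at most $M$ such assignments, so all of them enter the pool. This includes an optimal assignment. It is never deleted, and all its master solutions have objective value at most $v^*$. So does the returned point.

Each $\bar x^j$ is an average of master solutions with the same assignment. It therefore satisfies all linear and integrality constraints. The final $w^j_k$ is a convex combination of $\bar x^j_k$ and the starting point, in which the latter has weight $(1-\theta)^T\le\varepsilon/(4\sqrt d)$. Thus $|w_k^j-\bar x_k^j|\le\varepsilon/2$, and Lemma 5 gives $\operatorname{dist}(\bar x_k^j,C_k)\le\varepsilon$.

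There are $T+1=R$ rounds. By Lemma 5, each block receives at most $\mu=O(ML)$ anchors. We have $\delta=\Omega(\min\{1,R\varepsilon/L^2\})$ and $\log(2\mu/\delta)=O(L)$. Hence
$$\nu=O\Big(L^{d-1}\big(M+M^{1/(d-1)}(R\varepsilon)^{-(d-2)/2}\big)\Big).$$
Lemma 3 bounds the cost of SharedCuts by $O(\nu L^3)$. By Lemma 4, the remaining projections number $O(ML^2)$. $\square$

The value of $M$ need not be known. Let $\hat v$ be the least LP-OA value outside the pool in step 2, or $\infty$ if there is none. A returned point with objective value at most $\hat v$ is always an $\varepsilon$-solution, because either the pool contains an optimal assignment or $\hat v\le v^*$. On $\mathcal P(d,M)$ this test succeeds. Doubling $M$ until it succeeds, or until step 1 applies, costs a further factor $O(L)$ in rounds and projections.

## 5 Proof of the lower bound

We say that a randomized $(R,N)$-method *solves* a class if it returns an $\varepsilon$-solution with probability at least $2/3$ on every problem in it.

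All problems in this section have $c=0$. The polytope $P$ is the convex hull of finitely many points $(\operatorname{bin}(j),x)$, where $\operatorname{bin}(j)$ encodes $j\in\{1,\dots,M\}$ in $\lceil\log_2M\rceil$ binary variables. These variables form blocks without nonlinear constraints. Since $\operatorname{bin}(j)$ is a vertex of the unit cube, fixing assignment $j$ leaves the convex hull of the points labelled $j$.

### 5.1 Blocks that hide a table

Let $C^0\subseteq[-\frac12,\frac12]^d$ be a polytope. For $e$ in a finite index set and $\beta\in\{0,1\}$, let $\lambda_{e,\beta}$ be a 2-Lipschitz affine function. Assume that
$$\lambda_{e,\beta}+\lambda_{e',\beta'}\le0\quad\text{on }C^0\qquad\text{whenever }e\ne e'.\tag{9}$$
For a table of bits $\tau$, put
$$C(\tau)=\{x\in C^0:\lambda_{e,\tau(e)}(x)\le0\text{ for all }e\}.$$
We only use tables for which this set is nonempty. The corresponding block has bounds $[-1,1]^d$ and the single constraint $\operatorname{dist}(x,C(\tau))^2-\varepsilon^2\le0$. This constraint is convex and continuously differentiable, and $C_k=C(\tau)+\varepsilon B$. In particular,
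$$\operatorname{dist}(x,C_k)\le\varepsilon\quad\Longrightarrow\quad\lambda_{e,\tau(e)}(x)\le4\varepsilon\ \text{ for all }e.\tag{10}$$

**Lemma 6** *Every sub-problem of such a block can be answered after reading at most one bit of $\tau$.*

*Proof* The value and gradient of the constraint are determined by a projection onto $C(\tau)$. Minimizing $F$ over $C_k$ reduces to minimizing $z\mapsto\min_{|u|\le\varepsilon}F(z+u)$ over $C(\tau)$. It therefore suffices to minimize a lower semicontinuous convex function over $C(\tau)$.

Let $p$ be a minimizer over $C^0$. If all $\lambda_{e,\beta}(p)\le0$, return $p$. Otherwise some $\lambda_{e,\beta}(p)$ is positive, and by (9) all constraints with other indices hold at $p$. Read $\tau(e)$ and put $\lambda=\lambda_{e,\tau(e)}$. If $\lambda(p)\le0$, return $p$.

If $\lambda(p)>0$, take a minimizer over $C^0\cap\{\lambda\le0\}$ and move it towards $p$ until $\lambda=0$. By convexity it remains a minimizer. By (9) it now lies in $C(\tau)$. $\square$

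We may thus treat a method as reading at most $N$ bits per block.

**Lemma 7** *If $N\ge1$ and an $(R,N)$-method solves all problems with at most $M$ assignments, then $N=\Omega(\min\{M,\varepsilon^{-(d-1)/2}\})$.*

*Proof* Choose $M'\le M$ points $c_j\in\mathbb R^{d-1}$ with $|c_j|\le1/2$ and squared mutual distances at least $10\varepsilon$, where $M'=\Omega(\min\{M,\varepsilon^{-(d-1)/2}\})$. Put $z_j=(c_j,|c_j|^2)$ and $C^0=\operatorname{conv}\{z_j\}$. The affine functions
$$\lambda_{j,1}(x,t)=|x|^2-t-|x-c_j|^2,\qquad\lambda_{j,0}=\lambda_{j,1}+5\varepsilon$$
satisfy (9), as can be checked at the points $z_i$.

Use one nonlinear block, whose variables are fixed to $z_j$ by assignment $j$. Let $\tau$ be the indicator of a uniformly random index $j^*$. Assignment $j^*$ is feasible, and by (10) no other assignment has an $\varepsilon$-solution. A method reading $N$ bits finds $j^*$ with probability at most $(N+1)/M'$. Hence $N\ge M'/3$. $\square$

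### 5.2 The hard problems

Let $d\ge3$, and let $A\ge1$ be the least power of two with $A\ge640N/M$. The table of a block is indexed by pairs $e=(j,a)$, where $j\le M$ is an assignment and $a\le A$ is an *address*.

**Lemma 8** *There are points $z_j$ and $z_{e,\beta}$ in $[-\frac12,\frac12]^d$, 2-Lipschitz affine functions $\lambda_{e,\beta}$, and a number*
$$\delta=\Theta\big(M^{-2/(d-1)}A^{-2/(d-2)}\big),\qquad\delta\le1,$$
*with the following properties for $e=(j,a)$.*

1. *$\lambda_{e,\beta}$ vanishes at $z_j$ and $z_{e,\beta}$, and equals $\delta$ at $z_{e,1-\beta}$.*
2. *It is at most $-\delta$ at every $z_{e',\beta'}$ with $e'\ne e$, and at most $0$ at every $z_{j'}$.*
3. *It is at least $-1$ at all these points.*

*Proof* Choose $h=\Theta(M^{-1/(d-1)})$ with $h\le1/8$, and centres $c_1,\dots,c_M\in\mathbb R^{d-1}$ with $|c_j|\le1/4$ and mutual distances at least $6h$.

Choose $\varphi=\Theta(A^{-1/(d-2)})$ with $\varphi\le\pi/3$, and unit vectors $u_{a,\beta}\in\mathbb R^{d-1}$ as follows. The vectors $u_{a,0}$ have mutual angles at least $4\varphi$, and $u_{a,1}$ makes angle $\varphi$ with $u_{a,0}$. Vectors with different addresses then make an angle of at least $2\varphi$.

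Put $s=1/\cos\varphi\le2$ and $\delta=2h^2(s-1)=\Theta(h^2\varphi^2)$. Define
$$z_j=(c_j,\ |c_j|^2-h^2),\qquad z_{e,\beta}=(c_j+hu_{a,\beta},\ |c_j+hu_{a,\beta}|^2),$$
$$\lambda_{e,\beta}(x,t)=|x|^2-t-|x-c_j-shu_{a,1-\beta}|^2+(s^2-1)h^2 .$$
This function is affine. The Lipschitz bound and property 3 follow from $|c_j+shu_{a,1-\beta}|\le1/2$.

It vanishes at $z_j$. At $z_{(j,a'),\beta'}$ it equals $2h^2(s\,u_{a',\beta'}^Tu_{a,1-\beta}-1)$, which gives property 1. For $a'\ne a$ this value is at most $-\delta$, because $\cos2\varphi\le2\cos\varphi-1$. At any point belonging to another centre, the value is at most $h^2-9h^2+3h^2\le-\delta$. $\square$

Let $C^0$ be the convex hull of these points. Lemma 8 implies (9), and shows that $C(\tau)$ contains every $z_j$ and every $z_{e,\tau(e)}$.

**Keys.** Put $\ell=R+1$. Let $b$ be the least power of two with $b\ge\max\{A,M,400\ell^2/\delta\}$, and let $q=b^3$. The nonlinear blocks are indexed by $\{1,\dots,b\}\times\mathbb F_q$. For each assignment $j$, the table entries belonging to $j$ are indexed by
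$$\mathcal E=\{1,\dots,b\}\times\mathbb F_q\times\{1,\dots,A\}.$$
Fix $2b$ distinct elements $\alpha_i,\alpha_i'$ of $\mathbb F_q$ and a map $\pi:\mathbb F_q\to\{1,\dots,A\}$ with fibres of equal size. A *key* is a polynomial $p$ of degree at most three over $\mathbb F_q$. It selects the $b$ entries
$$e_i(p)=\big(i,\ p(\alpha_i),\ \pi(p(\alpha_i'))\big),\qquad i=1,\dots,b.$$
We write $e(p)$ for the set of these entries and call the blocks $(i,p(\alpha_i))$ the *blocks of $p$*. Distinct keys share at most three blocks.

For a uniformly random key, the entries $e_i(p)$ are pairwise independent, and each is uniform among its $qA$ possibilities. If $I\subseteq\mathcal E$ and $|I|\le|\mathcal E|/64$, then $|I\cap e(p)|$ has mean and variance at most $b/64$. Chebyshev's inequality gives
$$\Pr\big[|I\cap e(p)|>b/32\big]\le64/b.\tag{11}$$

**Encodings.** Identify keys with bit strings of length $12\log_2b\le b/4$. The *encodings* of $p$ are the words $H_1p+H_2\xi\in\mathbb F_2^b$ with $\xi\in\mathbb F_2^{b/2}$. We fix binary matrices $H_1,H_2$ with two properties.

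**(C1)** Encodings of different keys differ in more than $b/32$ positions.

**(C2)** In a uniformly random encoding of any key, any $b/32$ positions are independent uniform bits.

Random matrices have both properties with positive probability. Indeed, at most $2^{0.21b}$ words have weight at most $b/32$. So (C1) fails with probability at most $2^{3b/4+0.21b-b}$. Property (C2) holds if any $b/32$ rows of $H_2$ are linearly independent, which fails with probability at most $2^{0.21b-b/2}$.

**Chains and linear constraints.** A *chain* consists of keys $p_1,\dots,p_{\ell+1}$ and words $w_1,\dots,w_\ell$, where $p_1=0$ and $w_t$ encodes $p_{t+1}$. It is *regular* if no two of $p_1,\dots,p_\ell$ share a block. It is *accepting* if its final key $p_{\ell+1}$ is one of the $q$ constant polynomials.

For each assignment $j$ and each regular accepting chain, define a point labelled $j$ as follows. If $e_i(p_t)=(i,y,a)$ with $t\le\ell$, block $(i,y)$ takes the value $z_{(j,a),w_{t,i}}$. All other blocks take the value $z_j$. Let $P$ be the convex hull of all these labelled points. It does not depend on the tables.

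**Tables.** In the *reference experiment* we draw a chain independently for each $j$, with uniform keys $p_2,\dots,p_{\ell+1}$ and uniform encodings. We fill the entries of $j$ with uniform bits and then write $w_t$ into $e(p_t)$ for $t=1,\dots,\ell$. We call this the *planted chain* of $j$.

*Experiment $j$* is the same, except that the final key of chain $j$ is uniform among the constant polynomials. If chain $j$ is regular, it defines a feasible point in this experiment.

In all these experiments, a given chain is irregular with probability at most
$$\ell^2b/q\le1/(400b).\tag{12}$$

### 5.3 Analysis

An approximate solution reveals the final key of a planted chain.

**Lemma 9** *Assume $\delta\ge512\varepsilon\ell$, and let the planted chain of $j$ be regular. Let $x\in P$ have assignment $j$ and satisfy $\operatorname{dist}(x_k,C_k)\le\varepsilon$ for all $k$. In every representation of $x$ as a convex combination of chain points, chains with the planted final key have total weight greater than $1/2$.*

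*Proof* Each of the $\ell b$ blocks of the planted keys contains one planted entry of $j$, say with index $e_k$. Let $\Lambda(x)=\sum_k\lambda_{e_k,\tau_k(e_k)}(x_k)$, summed over these blocks. By (10), $\Lambda(x)\le4\varepsilon\ell b$.

Evaluate $\Lambda$ at the point of a chain $(p'_t,w'_t)$, using Lemma 8. Blocks at $z_j$ contribute zero. If $p'_t$ is one of $p_1,\dots,p_\ell$, its blocks contribute a nonnegative amount. Otherwise they contribute at least $-3\ell$. Hence $\Lambda\ge-3\ell^2$.

If the final key is wrong, there is a $t$ with $p'_t=p_t$ and $p'_{t+1}\ne p_{t+1}$. By (C1), the blocks of $p_t$ contribute at least $\delta b/32$. So $\Lambda\ge\delta b/32-3\ell^2$ at such a point.

If these points had weight at least $1/2$, we would obtain the contradiction
$$\Lambda(x)\ge\delta b/64-3\ell^2>\delta b/128\ge4\varepsilon\ell b.\qquad\square$$

Fix a deterministic $(R,N)$-method. Its *view* is the record of all bits read. Call chain $j$ *hidden* if the method reads at most $b/32$ of the entries $e(p_\ell)$ of that chain.

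**Lemma 10**

1. *For every view, the probability that it occurs and chain $j$ is hidden, conditional on the final key of chain $j$, does not depend on that key.*
2. *In the reference experiment, the probability that chain $j$ is not hidden, averaged over $j$, is at most $0.15$.*

*Proof* For part 1, fix the view and all random choices except the final key and $w_\ell$ of chain $j$. The view and $p_\ell$ determine whether the chain is hidden. If it is, occurrence of the view depends on at most $b/32$ bits of $w_\ell$. Now apply (C2).

For part 2, call $j$ *heavy* if more than $|\mathcal E|/64$ of its entries are read. At most $Nbq$ bits are read in total. So at most $64N/A\le M/10$ assignments are heavy.

Fix $j$ and the entries of all other assignments. For the analysis, execute the blocks in round $t$ one after another, with the blocks of $p_t$ last. This does not change their behaviour. Stop the run just before $j$ would become heavy. Let $I_t$ be the set of entries of $j$ read in the first $t$ rounds of this stopped run, with $I_0=\emptyset$. Call the run *safe* if
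$$n_t:=|I_{t-1}\cap e(p_t)|\le b/32\qquad(t=1,\dots,\ell).$$
If the run is safe and $j$ is not heavy, then chain $j$ is hidden.

We compare the reference experiment with a process that plants the words late. Draw the keys and start with a uniform table. Before round $t$, declare failure if $n_t>b/32$. Otherwise draw $w_t$ uniformly among the encodings of $p_{t+1}$ that agree with the $n_t$ bits already read, and write it into $e(p_t)$. This is possible by (C2). Treat $t=\ell$ in the same way after the last round. Planting continues even if the run has stopped. It never changes a bit that has been read.

Fix regular keys and a table $\tau$. The late process can end with $\tau$ without failure only if the run on $\tau$ is safe. In that case, it does so exactly when two conditions hold:

- the initial table agrees with $\tau$ outside all sets $e(p_t)$ and on each $I_{t-1}\cap e(p_t)$;
- each word drawn is the restriction of $\tau$ to $e(p_t)$.

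Let $\pi_t$ be the probability that a uniform encoding of $p_{t+1}$ equals this restriction. By (C2), the two conditions hold with probability
$$2^{-(|\mathcal E|-\ell b)}\prod_{t=1}^{\ell}2^{-n_t}\cdot2^{n_t}\pi_t .$$
This is the probability of $\tau$ in the reference experiment. For regular keys, an unsafe run is therefore exactly as likely as a failure of the late process.

Now let the keys be random. In the late process, let $I_t'$ be the set of entries of $j$ read before the blocks of $p_t$ are reached in round $t$. Take $I_t'=\emptyset$ if a failure occurred earlier. Planting $w_t$ affects only the blocks of $p_t$. Hence $I'_t$ is determined by the initial table, $p_1,\dots,p_t$ and $w_1,\dots,w_{t-1}$. It is independent of $p_{t+1}$, and $|I_t'|\le|\mathcal E|/64$.

For regular keys, $I_t\cap e(p_{t+1})=I_t'\cap e(p_{t+1})$. By (11), the probability of regular keys together with a failure is at most $64R/b\le0.04$. Adding (12) and the average probability $0.1$ of being heavy proves part 2. $\square$

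**Theorem 2** *Let $d\ge2$, $0<\varepsilon\le1/4$ and $M,R,N\ge1$. Suppose that a randomized $(R,N)$-method solves all feasible normalized problems (2) with blocks of dimension at most $d$ and at most $M$ assignments. Then*
$$N=\Omega\big(\Phi(\varepsilon,R,M)\big).$$
*This remains true for problems with at most $(1/\varepsilon)^{O(1)}$ blocks and at most one continuously differentiable nonlinear constraint per block. The number of linear constraints is unrestricted.*

*Proof* Lemma 7 suffices if $d=2$ or $M\ge\varepsilon^{-(d-1)/2}$. In the remaining case it gives $N=\Omega(M)$, and hence $A=O(N/M)$.

Suppose that $\delta\ge512\varepsilon\ell$. By Lemma 8, the numbers $A$, $M$, $\ell$ and $1/\delta$ are then polynomially bounded in $1/\varepsilon$, and so is the number of blocks. Draw $j^*$ uniformly and use experiment $j^*$. By (12) the problem is feasible with probability at least $0.99$. The method therefore returns an $\varepsilon$-solution with probability greater than $1/2$. Fix its random choices so that this still holds.

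For each point of $P\cap Y$, fix a representation as a convex combination of chain points. Let the *guess* be the final key of weight greater than $1/2$ in the representation of the output, if there is one.

Except with probability at most $M/(400b)+Mq^{-3}<0.01$, all planted chains are regular and only chain $j^*$ is accepting. In that event, by Lemma 9, an $\varepsilon$-solution has assignment $j^*$ and its guess is the final key of chain $j^*$.

By Lemma 10, chain $j^*$ fails to be hidden with probability at most $0.15$. When it is hidden, its final key is uniform among $q$ values, given $j^*$ and the view. The success probability is thus at most $0.01+0.15+1/q<1/2$, a contradiction.

Consequently $\delta<512\varepsilon\ell\le1024R\varepsilon$. Inserting the value of $\delta$ from Lemma 8 gives
$$A=\Omega\big(M^{-(d-2)/(d-1)}(R\varepsilon)^{-(d-2)/2}\big).$$
Since $A=O(N/M)$, we obtain $N=\Omega\big(M^{1/(d-1)}(R\varepsilon)^{-(d-2)/2}\big)$. Together with $N=\Omega(M)$, this proves the theorem. $\square$

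Basic DECOA solves one projection per block and round, so it is natural to give both resources the same budget.

**Corollary 1** *Fix $d\ge2$, let $0<\varepsilon\le1/4$, and let $T^*$ be the least $T\ge1$ for which some $(T,T)$-method solves $\mathcal P(d,M)$. Up to a factor polylogarithmic in $1/\varepsilon$,*
$$T^*\approx\begin{cases}M^{\frac2{d(d-1)}}\,\varepsilon^{-\frac{d-2}d}&\text{if }M\le\varepsilon^{-\frac{d-1}{d+1}},\\[2pt]M&\text{if }\varepsilon^{-\frac{d-1}{d+1}}\le M\le\varepsilon^{-\frac{d-1}2},\\[2pt]\varepsilon^{-\frac{d-1}2}&\text{if }M\ge\varepsilon^{-\frac{d-1}2}.\end{cases}$$

*Proof* The first expression, call it $T_0$, solves $T=M^{1/(d-1)}(T\varepsilon)^{-(d-2)/2}$. Theorem 2 gives $T^*=\Omega(\min\{\varepsilon^{-(d-1)/2},M+T_0\})$. The upper bound follows from Lemma 1, or from Theorem 1 with $R=\lceil c_0L+T_0\rceil$. Comparing the three terms gives the cases. $\square$

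## 6 Conclusions and future work

For fixed block dimension and at least logarithmically many rounds, expression (1) gives the number of sub-problems per block needed for convex block-separable MINLP, up to logarithmic factors. A variant of DECOA that uses only projections attains it. For blocks of dimension three, the common budget of Corollary 1 is $(M/\varepsilon)^{1/3}$ up to $M=\varepsilon^{-1/2}$. It then grows like $M$ until it reaches $1/\varepsilon$.

These results concern access to the nonlinear constraints. Algorithm 1 assumes exact projections and solves up to $M$ linear master problems per round. Its constants grow quickly with $d$, and we have not tested it numerically. The hard problems may have exponentially many linear constraints. It remains open whether the logarithmic factors can be removed, what happens with fewer than logarithmically many rounds, and whether the lower bound persists for sparse coupling constraints.

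## References

1. Ararat, Ç., Ulus, F., Umer, M.: Convergence analysis of a norm minimization-based convex vector optimization algorithm. arXiv:2302.08723 (2023)
2. Arya, S., da Fonseca, G.D., Mount, D.M.: Polytope approximation and the Mahler volume. In: Proceedings of SODA (2012)
3. Assadi, S., Karpov, N., Zhang, Q.: Distributed and streaming linear programming in low dimensions. arXiv:1903.05617 (2019)
4. Basu, A., Jiang, H., Kerger, P., Molinaro, M.: Information complexity of mixed-integer convex optimization. In: Proceedings of IPCO (2023)
5. Chen, H., Cramer, R., Goldwasser, S., de Haan, R., Vaikuntanathan, V.: Secure computation from random error correcting codes. In: Proceedings of EUROCRYPT (2007)
6. Dong, S., Jiang, H., Lee, Y.T., Padmanabhan, S., Ye, G.: Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811 (2022)
7. Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory **10**, 227–236 (1974)
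8. Duran, M., Grossmann, I.: An outer-approximation algorithm for a class of mixed-integer nonlinear programs. Math. Program. **36**, 307–339 (1986)
9. Grigoriadis, M.D., Khachiyan, L.G.: Coordination complexity of parallel price-directive decomposition. Math. Oper. Res. **21**(2), 321–340 (1996)
10. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
11. Haussler, D., Welzl, E.: ε-nets and simplex range queries. Discrete Comput. Geom. **2**, 127–151 (1987)
12. Kronqvist, J., Lundell, A., Westerlund, T.: The extended supporting hyperplane algorithm for convex mixed-integer nonlinear programming. J. Glob. Optim. **64**(2), 249–272 (2016)
13. Lan, G.: Complexity of stochastic dual dynamic programming. arXiv:1912.07702 (2019)
14. Murray, A., Faulwasser, T., Hagenmeyer, V., Villanueva, M.E., Houska, B.: Partially distributed outer approximation. J. Glob. Optim. (2021). https://doi.org/10.1007/s10898-021-01015-0
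15. Muts, P., Nowak, I., Hendrix, E.M.T.: The decomposition-based outer approximation algorithm for convex mixed-integer nonlinear programming. J. Glob. Optim. **77**, 75–96 (2020)
16. Nemirovski, A.: On parallel complexity of nonsmooth convex optimization. J. Complex. **10**(4), 451–463 (1994)
17. Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)
18. Nisan, N., Wigderson, A.: Hardness vs randomness. J. Comput. Syst. Sci. **49**(2), 149–167 (1994)
19. Tamm, E., Kronqvist, J.: Separation, constraint qualifications, and cycling in outer approximation. arXiv:2606.26897 (2026)
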